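# Poisson Spiking Is at Most Twice as Slow as Periodic Spiking in Vesicle-Mediated Signaling without Depletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell that signals by vesicle release activates its target when the count of released molecules first reaches a threshold. Irregular spike timing can shorten this first-passage time by an arbitrarily large factor. Here we ask by how much it can lengthen it. We consider a batch arrival–degradation model that starts empty, has independent and identically distributed release sizes, and removes molecules at a rate that is log-concave in their number, as for linear or Michaelis–Menten kinetics. We prove that, for given release sizes, the probability of staying below the threshold is log-concave in the spike times. From this we deduce that a Poisson or gamma-interval train needs on average at most twice as long as a periodic train of the same rate, for every release size distribution, rate and threshold. The factor two cannot be lowered. Vesicle depletion destroys the bound. For linear degradation, bounded vesicle content and any finite replenishment rate, there are thresholds at which a fast Poisson train is slower than the periodic train by a factor exponential in the spike rate.

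## 1 Introduction

Neurons and endocrine cells deliver their messengers in packets. A spike triggers the fusion of a random number of vesicles [1], and the released molecules are then cleared one by one. The receiving cell responds once enough of them are present together. Whether this happens depends on the size of each release and on what is left of the earlier ones, so two spike trains with the same mean rate can activate a target at very different times.

Hauke, Voits and Schwarz recently studied this effect in a batch arrival–degradation model with arbitrary release sizes [2]. Using exact moments and stochastic sampling, they found that a Poisson train generally reaches high thresholds sooner than a fixed-interval train. They also found that vesicle depletion can reverse the order of the mean post-release counts. For the related model of continuous shot noise with exponentially distributed jumps, Brémont obtained high-threshold asymptotics under renewal arrivals [3], and Wang and Zhang derived an exact series for the mean first-passage time [4]. Jensen's inequality applied to that series shows that the fixed-interval train is then the slowest renewal train of its rate. This agrees with classical results for queues with single arrivals, where regular timing minimizes loss [5] and delay [6].

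These findings suggest that irregular timing always helps. However, vesicular release sizes are far from exponential, and we show below that a Poisson train can be the slower one even when all releases are equal. This raises a question that, to our knowledge, has not been asked: how much can a cell lose by firing irregularly? The solvable models do not answer it, because the worst case ranges over all release size distributions.

For a Poisson train without depletion, starting from an empty state, we show that the answer is exactly a factor of two in the mean activation time. The same holds for every gamma-interval train. The proof does not compute either first-passage time. It rests on a convexity property of the discrete molecule count, which holds precisely when the removal rate is log-concave. With depletion, we show that the loss is unbounded.

In Sec. 2 we define the model, and in Sec. 3 we prove the convexity property. Sec. 4 derives the comparison of activation times, and Sec. 5 treats depletion. We conclude in Sec. 6. The longer calculations are given in the Supplement.

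## 2 Model

Spikes arrive at times $0<t_1<t_2<\dots$, with intervals $\tau_0=t_1$ and $\tau_k=t_{k+1}-t_k$. In a renewal train (R), the intervals are independent, identically distributed and strictly positive, with mean $1/\lambda$. They are exponential for the Poisson train (P) and equal to $1/\lambda$ for the fixed-interval train (F).

The $k$-th spike releases $m_k$ molecules. The release sizes are independent of each other and of the train. They have a common distribution $q$ on $\{0,1,2,\dots\}$ with $q_0<1$.

The molecule count $N$ starts at zero. Between spikes it decreases by one at rate $\gamma(N)$, where $\gamma(N)>0$ for $N\ge1$ and $\gamma(N)=0$ for $N\le0$. Unless stated otherwise, we assume that this rate is log-concave:

$$\gamma(N)^2\ge\gamma(N-1)\,\gamma(N+1),\qquad N\ge1. \tag{1}$$

Linear degradation, $\gamma(N)=N$, is the model of Ref. [2], with time measured in molecular lifetimes. Michaelis–Menten and Hill kinetics also satisfy Eq. (1).

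Let $N_k$ be the count just after spike $k$. For a threshold $n\ge1$, the activating spike and the activation time are

$$\nu=\min\{k:N_k\ge n\},\qquad T=t_\nu. \tag{2}$$

Each group of $n$ consecutive spikes causes activation with a probability bounded away from zero, since all of them may release molecules before any is removed. Thus $\nu$ has finite moments, and Wald's identity gives $\langle T\rangle=\langle\nu\rangle/\lambda$.

We will repeatedly use a monotonicity property. Two copies of the removal process that start from ordered counts stay ordered if they run independently until they meet and together afterwards. Adding the same batch to both preserves the order. Hence extra molecules, or a shorter interval, make the whole subsequent sequence of counts stochastically larger.

In particular, discarding the first release shows that $\Pr(N_k\ge n)$ is nondecreasing in $k$. We denote its limit by $\pi^+_{\ge n}$. When a steady state exists, this is the tail of the post-release distribution, and $1/(\lambda\pi^+_{\ge n})$ is the mean recurrence time studied in Ref. [2].

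## 3 Probability of staying below a threshold

We first hold the release sizes $m_1,\dots,m_K$ and the intervals $\tau=(\tau_1,\dots,\tau_{K-1})$ fixed, so that only the removals are random. Allowing a separate threshold $n_k\in\{1,2,\dots,\infty\}$ at each spike, we define the survival probability

$$S(\tau)=\Pr(N_k<n_k\text{ for }k=1,\dots,K). \tag{3}$$

**Result 1.** *If Eq. (1) holds, then $S$ is log-concave on $(0,\infty)^{K-1}$ for all release sizes and thresholds. If Eq. (1) fails, then $S$ is not log-concave for some choice of three release sizes and a constant threshold.*

To prove this, we represent survival as a convex constraint on the intervals and a set of exponential variables. We ignore all spikes after the $K$-th and put $t_{K+1}=\infty$. Let $M_k=m_1+\dots+m_k$, and let $A(t)$ be the number of molecules released up to time $t$. For $1\le i\le M_K$, define

$$\Omega_i(t)=\int_0^t\gamma\big(A(s)-i+1\big)\,ds,\qquad L_{ik}=\Omega_i(t_k)=\sum_{j=1}^{k-1}\gamma(M_j-i+1)\,\tau_j. \tag{4}$$

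Each $L_{ik}$ is linear in $\tau$. If $k(i)$ is the first index with $M_k\ge i$, then $\Omega_i$ vanishes up to $t_{k(i)}$ and afterwards increases strictly to infinity.

After $i-1$ removals the count is $A(t)-i+1$, so $\Omega_i$ is the integrated rate of the $i$-th removal. The removal times $d_1<d_2<\dots$ can therefore be generated from independent unit exponentials $E_i$ by

$$\Omega_i(d_i)-\Omega_i(d_{i-1})=E_i,\qquad d_0=0.$$

The useful coordinates are $y_i=\Omega_i(d_i)$. They satisfy $y_1=E_1$ and $y_{i+1}=E_{i+1}+\Omega_{i+1}(d_i)$.

To express the last term through $y_i$, we introduce

$$\beta_{ik}=\frac{\gamma(M_k-i)}{\gamma(M_k-i+1)},\qquad k(i)\le k\le K. \tag{5}$$

These numbers are nonnegative and do not depend on $\tau$. By Eq. (1), they are nondecreasing in $k$. On $(t_j,t_{j+1})$ with $j\ge k(i)$, the function $\Omega_{i+1}-\beta_{ik}\Omega_i$ has slope

$$\gamma(M_j-i+1)\,(\beta_{ij}-\beta_{ik}).$$

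This slope is nonpositive for $j<k$, zero for $j=k$ and nonnegative for $j>k$. For $t\ge t_{k(i)}$ it follows that

$$\Omega_{i+1}(t)-\beta_{ik}\Omega_i(t)\ge L_{i+1,k}-\beta_{ik}L_{ik},$$

with equality when $t_k\le t<t_{k+1}$. Setting $t=d_i>t_{k(i)}$ gives the recurrence relation

$$y_{i+1}=E_{i+1}+\max_{k(i)\le k\le K}\big\{L_{i+1,k}+\beta_{ik}(y_i-L_{ik})\big\}. \tag{6}$$

Since $\beta_{ik}\ge0$, induction shows that every $y_i$ is a jointly convex function of $(E,\tau)$.

The condition $N_k<n_k$ says that at least $i_k=M_k-n_k+1$ removals have occurred by time $t_k$. It is automatic if $i_k\le0$, and otherwise it is equivalent to $y_{i_k}\le L_{i_k,k}$. Survival is thus the event that $(E,\tau)$ lies in a convex set $\mathcal C$, and

$$S(\tau)=\int_{(0,\infty)^{M_K}}\mathbf 1_{\mathcal C}(E,\tau)\,e^{-\sum_iE_i}\,dE.$$

Prékopa's theorem [7] states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. This proves the first part.

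For the converse, suppose that $\gamma(j)^2<\gamma(j-1)\gamma(j+1)$, which forces $j\ge2$. Take the release sizes $(j,1,2)$ and the threshold $j+2$. Survival then means at least two removals before the third spike, so

$$\lim_{\epsilon\to0}\frac{S(\epsilon\tau_1,\epsilon\tau_2)}{\epsilon^2}=\frac{\gamma(j)}2\Big[\gamma(j-1)\tau_1^2+2\gamma(j)\tau_1\tau_2+\gamma(j+1)\tau_2^2\Big].$$

This quadratic form is positive definite. It has a strict minimum along a tangent to a level curve, and so it is not log-concave. Pointwise limits preserve log-concavity, so $S$ is not log-concave either. This completes the proof.

We now compare an arbitrary train with the fixed intervals $\bar\tau=(1/\lambda,\dots,1/\lambda)$. If some $m_k\ge n_k$, then $S$ vanishes identically. Otherwise $S$ is positive, and it is smooth because it is built from finitely many matrix exponentials. Result 1 then gives

$$\ln S(\tau)\le\ln S(\bar\tau)+\sum_kw_k(\tau_k-1/\lambda),\qquad w_k=\partial_k\ln S(\bar\tau)\ge0. \tag{7}$$

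The sign of $w_k$ follows from monotonicity.

Eq. (7) identifies a sense in which irregular timing never hurts. For random intervals of mean $1/\lambda$, however correlated,

$$\langle\ln S(\tau)\rangle\le\ln S(\bar\tau). \tag{8}$$

To interpret this, let $S_K$ be the survival probability over $K$ spikes at a constant threshold $n$, and suppose that $m_k<n$ almost surely. Let the intervals be stationary, ergodic and independent of the release sizes. By monotonicity, $\ln S_K$ is subadditive over consecutive groups of spikes. Kingman's theorem [8] then shows that $-K^{-1}\ln S_K$ converges almost surely to $\sup_K\langle-K^{-1}\ln S_K\rangle\in[0,\infty]$. By Eq. (8), the fixed-interval train minimizes this decay rate among all such trains of rate $\lambda$.

## 4 First passage to a threshold

### 4.1 Acceleration and Delay by Irregular Timing

The mean activation time averages $S$ rather than $\ln S$, and it can move in either direction. We illustrate this with linear degradation.

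If each spike releases one molecule and $n=2$, then $\langle\nu\rangle=1+1/\langle e^{-\tau_1}\rangle$. This equals $2+1/\lambda$ for the Poisson train and $1+e^{1/\lambda}$ for the fixed-interval train. The gain from irregular timing is therefore unbounded as $\lambda\to0$.

Now let each spike release exactly $c$ molecules. Fix $s>1/\lambda$, put $n=\lceil c(1+e^{-s})\rceil$, and let $c\to\infty$. By the law of large numbers, each pair of periodic spikes activates with probability tending to one, so $\langle\nu^{(F)}\rangle\to2$. The second Poisson spike fails with limiting probability $\Pr(\tau_1>s)$. Hence

$$\liminf_{c\to\infty}\,\langle\nu^{(P)}\rangle\ge2+e^{-\lambda s},$$

and the Poisson train is slower.

No bound on such delays can be uniform over all renewal trains. Let $\lambda\tau_k$ equal $1/2$ with a small probability $\epsilon$, and otherwise take the value $b>1$ that makes its mean one. Choose $\lambda s\in(1,b)$, and then take $\lambda$ so small that $1/(1-e^{-b/\lambda})<1+e^{-s}$. As $c\to\infty$, any fixed number of long intervals fails to activate. The ratio of mean activation times is thus asymptotically at least $(1+1/\epsilon)/2$.

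### 4.2 General Renewal Train and Fixed-Interval Train

The possible delay is controlled by one number that depends only on the shape of the interval distribution:

$$p_*=\inf_{K\ge1}\ \inf_{w_1,\dots,w_K\ge0}\Pr\Big(\sum_{k=1}^Kw_k(\tau_k-1/\lambda)\le0\Big). \tag{9}$$

This number is always positive. For constant intervals it equals one. Otherwise we use Feige's inequality [9]: a sum $X$ of independent nonnegative variables, each with mean at most one, satisfies $\Pr(X<\langle X\rangle+\delta)\ge\min\{\delta/(1+\delta),1/13\}$ for every $\delta>0$. Scale the largest weight to one and apply this to the remaining terms $w_k\lambda\tau_k$. The result is

$$p_*\ge\Pr(\lambda\tau_1\le1-\delta)\,\min\{\delta/(1+\delta),1/13\},$$

which is positive for small $\delta$.

**Result 2.** *In the model of Sec. 2, every renewal train, release size distribution and threshold satisfy*

$$\langle T^{(R)}\rangle\le\frac{\langle T^{(F)}\rangle}{p_*}. \tag{10}$$

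*For every number of spikes $K$, and in the limit of many spikes,*

$$\Pr(\nu^{(R)}\le K)\ge p_*\Pr(\nu^{(F)}\le K),\qquad \pi^{+(R)}_{\ge n}\ge p_*\,\pi^{+(F)}_{\ge n}. \tag{11}$$

*Moreover, if $G$ is an independent geometric variable on $\{1,2,\dots\}$ with mean $1/p_*$, then every nonnegative increasing convex function $f$ satisfies*

$$\langle f(\nu^{(R)})\rangle\le\langle f(G\,\nu^{(F)})\rangle. \tag{12}$$

We begin with Eq. (11). For any fixed release sizes and thresholds, Eqs. (7) and (9) imply

$$\Pr\big(S(\tau)\le S(\bar\tau)\big)\ge p_*. \tag{13}$$

This is also true when $S$ vanishes identically. It follows that $\langle1-S(\tau)\rangle\ge p_*(1-S(\bar\tau))$. Taking all thresholds equal to $n$ and averaging over the release sizes gives the first inequality. Taking $n_K=n$ and all earlier thresholds infinite, and then letting $K\to\infty$, gives the second.

For Eq. (12) we would like to give the random train repeated attempts, each as long as the fixed-interval train needs. That duration depends on the random removals, so we first replace them by a single uniform variable. For $0<u<1$, define

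$$\nu(u)=\min\{K\ge1:S_K\le u\}.$$

This is a function of the intervals and release sizes alone. Since $S_K$ is nonincreasing in $K$, we have $\int_0^1\mathbf 1\{\nu(u)>K\}\,du=S_K$. Therefore, for either train,

$$\langle f(\nu)\rangle=\int_0^1\langle f(\nu(u))\rangle\,du. \tag{14}$$

Fix $u$. For the fixed-interval train, $\nu^{(F)}(u)$ is a stopping time of the sequence $m_1,m_2,\dots$. It is finite because $S_K\to0$ almost surely. Applying this stopping rule repeatedly cuts the release sequence into blocks, whose lengths $\sigma_1,\sigma_2,\dots$ are independent copies of $\nu^{(F)}(u)$.

Call a block *successful* if, started from an empty state and run with its intervals from the random train, it has survival probability at most $u$. With fixed intervals every block would have this property. Given all release sizes, the blocks are fixed and use disjoint sets of intervals. By Eq. (13), they are then successful independently, each with probability at least $p_*$. The index $J$ of the first successful block is therefore, conditionally on the release sizes, stochastically at most $G$.

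Molecules left over from earlier blocks can only lower the survival probability. Thus $\nu^{(R)}(u)\le\sigma_1+\dots+\sigma_J$, and

$$\langle f(\nu^{(R)}(u))\rangle\le\langle f(\sigma_1+\dots+\sigma_G)\rangle\le\Big\langle\frac1G\sum_{j=1}^Gf(G\sigma_j)\Big\rangle=\langle f(G\,\nu^{(F)}(u))\rangle.$$

The second step uses convexity. Integrating over $u$ with Eq. (14) proves Eq. (12), and $f(x)=x$ gives Eq. (10).

### 4.3 Poisson and Gamma-Interval Trains

It remains to evaluate $p_*$. Consider interval distributions with finite mean whose Laplace transform has the form

$$\langle e^{-s\tau_1}\rangle=\exp\Big(-s\tau_{\rm ref}-\int_0^\infty\frac{bs}{1+bs}\,\Gamma(db)\Big), \tag{15}$$

where $\tau_{\rm ref}\ge0$ is a refractory period and $\Gamma$ is a nonnegative measure. These are Bondesson's generalized convolutions of mixtures of exponentials [10].

The gamma distribution with shape $\alpha$ corresponds to $\tau_{\rm ref}=0$ and $\Gamma(db)=\alpha\,db/b$ on $(0,1/(\alpha\lambda))$, and $\alpha=1$ is the Poisson train. The class also contains the inverse Gaussian and lognormal distributions [10] and the hitting times of one-dimensional diffusions [11].

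In Supplement IA we show that Eq. (15) implies $p_*\ge1/2$. The same is immediate for intervals distributed symmetrically about their mean. Together with Result 2, this proves the first half of our main result.

**Result 3.** *In the model of Sec. 2, suppose that the intervals satisfy Eq. (15) or are symmetric about their mean. Then, for every release size distribution, rate and threshold,*

$$\langle T^{(R)}\rangle\le2\,\langle T^{(F)}\rangle, \tag{16}$$

*and Eq. (11) holds with $p_*$ replaced by $1/2$.*

*These constants are optimal already for linear degradation. Fix any distribution of the scaled interval $\lambda\tau_1$ with finite, nonzero variance. Then none of the three inequalities holds with a better constant for all rates, thresholds and two-point release size distributions.*

The second half is proved in Supplement IB. There, frequent small releases maintain a baseline, and a rare large release activates only if the baseline is high enough when it arrives. The fixed-interval train keeps the baseline just above the required level. The irregular train makes it fluctuate almost symmetrically and wastes half of the large releases.

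Consequently,

$$\sup_{\lambda,q,n}\frac{\langle T^{(R)}\rangle}{\langle T^{(F)}\rangle}=2$$

for linear degradation and every gamma shape $0<\alpha<\infty$. Strongly bunched and almost periodic trains have the same worst case.

## 5 Vesicle Depletion

We now turn to the depletion model of Ref. [2]. There are $V$ release sites, all initially occupied. At a spike, each docked vesicle is released independently with probability $\rho$, and each empty site is refilled at rate $\xi$. The vesicle contents are independent and identically distributed. The count starts at zero and degradation is linear.

A short interval now leaves more molecules from earlier releases but fewer vesicles for the next one. One might expect Eq. (16) to survive with a larger constant when replenishment is fast. It does not.

**Result 4.** *Fix $V\ge1$, $0<\rho\le1$, $0<\xi<\infty$ and a bounded distribution of vesicle contents that is not concentrated at zero. There is an $\eta>0$ such that, for every sufficiently large $\lambda$, some threshold $n=n(\lambda)$ satisfies*

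$$\langle T^{(P)}\rangle\ge e^{\eta\lambda}\,\langle T^{(F)}\rangle,\qquad\langle T^{(F)}\rangle<\infty. \tag{17}$$

The proof is given in Supplement II. The underlying mechanism is the waiting-time paradox. A high threshold requires each site to release many times in quick succession, and a site cannot refill while its vesicle waits for a spike. A vesicle that docks at a random time waits on average $1/(2\lambda)$ for the next periodic spike, but $1/\lambda$ for the next Poisson spike. This small cost is paid in each of many cycles.

## 6 Summary and Discussion

We have determined how much irregular timing can delay activation in a batch arrival–degradation model. For an empty initial state, independent and identically distributed release sizes and log-concave removal, Poisson and gamma-interval trains are at most twice as slow on average as the periodic train. Under linear degradation this constant is sharp, while the possible gain is unbounded.

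Earlier exact comparisons concern particular inputs, namely exponential jumps [4] or single arrivals [5,6]. Our bound holds for every release size distribution and every threshold, and it retains the noise of individual removals. Using convexity to establish the extremality of regular arrivals is a familiar idea from queueing theory [6], and passing from a convex constraint to a log-concave probability is due to Prékopa [7]. The additional ingredients here are Eq. (6), which makes the discrete first-passage event convex, and the repeated attempts at a fixed survival level $u$.

The results also make precise the observation of Ref. [2] that timing variability facilitates threshold crossing. Without depletion, it is true at every threshold for the averaged logarithm of the survival probability. For the mean activation time under a Poisson train it can fail, but only by a factor of two. With depletion it can fail by an arbitrarily large factor.

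Both extreme constructions use high spike rates, and the one for depletion also uses thresholds that grow with the rate. They show which general guarantees are possible, and do not estimate the delay at a particular synapse. We have not determined the best constant for restricted families such as binomial release sizes, nor treated time-dependent rates.

## Supplemental Material

### I. Main Model

#### A. Weighted Sums of Intervals

For a single gamma variable, it is classical that the median lies below the mean [12]. We need the corresponding fact for all weighted sums in Eq. (9).

The form (15) is preserved by positive scaling and by sums of independent variables. It therefore suffices to show that $\Pr(X\le\langle X\rangle)\ge1/2$ for one variable $X$ of this form. Its finite mean implies $\int b\,\Gamma(db)<\infty$. The case $\Gamma=0$ is trivial, so assume $\Gamma\ne0$.

The characteristic function of $X-\langle X\rangle$ is $e^{-R(t)-i\theta(t)}$, where

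$$R(t)=\int\frac{(bt)^2}{1+(bt)^2}\,\Gamma(db),\qquad\theta(t)=\int\frac{(bt)^3}{1+(bt)^2}\,\Gamma(db).$$

The Gil-Pelaez inversion formula [13] reads

$$\frac{\Pr(X<\langle X\rangle)+\Pr(X\le\langle X\rangle)}2=\frac12+\frac1\pi\int_0^\infty e^{-R(t)}\sin\theta(t)\,\frac{dt}t. \tag{S1}$$

Both $R(t)$ and $\theta(t)/t$ are increasing. Thus $\theta$ increases from zero to infinity, and $t\theta'(t)\ge\theta(t)$. Moreover, $t\theta'(t)=\int h(bt)\,\Gamma(db)$ with

$$h(x)=\frac{x^3(3+x^2)}{(1+x^2)^2},\qquad h'(x)=\frac{x^2(9+2x^2+x^4)}{(1+x^2)^3}>0.$$

Hence $t\theta'(t)$ is increasing as well.

With $\theta$ as the variable, the integral in Eq. (S1) becomes $\int_0^\infty a(\theta)\sin\theta\,d\theta$. Here $a=e^{-R}/(t\theta')$ is decreasing and at most $1/\theta$. The integral therefore converges, and each full period contributes a nonnegative amount. This proves $p_*\ge1/2$.

#### B. Optimality of the Factor Two

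Let degradation be linear, and write $\tau_k=\zeta_k/\lambda$, where $\zeta_k>0$ has mean one and variance $0<v<\infty$.

We first note that, for any renewal train and bounded release sizes,

$$\langle\nu\rangle\ge1/\pi^+_{\ge n}. \tag{S2}$$

Indeed, every $N_k$ is a nondecreasing function of the release sizes, the molecular lifetimes and the variables $-\tau_j$, all of which are independent. By Harris's inequality [14], decreasing events in independent variables are positively correlated. Thus $\Pr(\nu>K)\ge\prod_{k\le K}\Pr(N_k<n)\ge(1-\pi^+_{\ge n})^K$, and summing over $K\ge0$ gives Eq. (S2).

Fix a small $\delta>0$. We choose the rate, the small release and the large release, in this order.

*The rate.* Looking back from a spike in steady state, the releases have ages $s_0=0$ and $s_k=(\zeta_1+\dots+\zeta_k)/\lambda$, after relabeling the intervals. Put

$$Z=\sum_{k\ge0}e^{-s_k},\qquad\bar Z=\frac1{1-e^{-1/\lambda}}\in(\lambda+\tfrac12,\lambda+1),\qquad\ell=\langle e^{-\tau_1}\rangle<1.$$

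Convexity of the exponential gives $Z\ge\bar Z-W$, where

$$W=\sum_{k\ge1}e^{-k/\lambda}(s_k-k/\lambda)=\sum_{i\ge1}b_i(\zeta_i-1),\qquad b_i=\frac{\bar Z}\lambda e^{-i/\lambda}.$$

As $\lambda\to\infty$, the $b_i$ stay bounded and $\sum_ib_i^2\sim\lambda/2$. By Lindeberg's theorem, $W/\sqrt\lambda$ tends to a centered normal variable of variance $v/2$.

The nonnegative remainder $Z-\bar Z+W$ has mean $1/(1-\ell)-\bar Z$. This is $O(1)$, because $1-\ell\ge1/\lambda-(1+v)/(2\lambda^2)$. Hence $(Z-\lambda)/\sqrt\lambda$ has the same normal limit, and we can fix an integer $\lambda$ with $\Pr(Z\ge\lambda)<\frac12+\delta$.

*The small release.* Let $X$ be the steady-state post-release count of the random train when every spike releases $c$ molecules. Given the train, $X$ is a sum of independent Bernoulli variables with total mean $cZ$. Therefore $\langle(X/c-Z)^2\rangle\le\langle Z\rangle/c$, and for large $c$,

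$$\Pr(X\ge c\lambda)<\tfrac12+\delta. \tag{S3}$$

For the fixed-interval train, choose $K_0$ with $\bar Z(1-e^{-K_0/\lambda})\ge\lambda+\frac14$. At each spike $k\ge K_0$, the count started from zero has mean at least $c(\lambda+\frac14)$ and variance at most $c(\lambda+1)$. By Chebyshev's inequality, it is below $c\lambda$ with probability at most $16(\lambda+1)/c$. Fix $c$ so that this is less than $\delta$ and Eq. (S3) holds.

*The large release.* Each spike now releases its $c$ baseline molecules and, with probability $\epsilon=H^{-1/4}$, another $H$ molecules. We set $n=H+c\lambda$ and let $H\to\infty$.

For the fixed-interval train, the first large release at or after spike $K_0$ reaches the threshold with probability at least $1-\delta$. After a failure we discard all molecules and repeat. Monotonicity and Wald's identity give

$$\langle\nu^{(F)}\rangle\le\frac{K_0+1/\epsilon}{1-\delta}. \tag{S4}$$

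For the random train in steady state, let $Y$ count the surviving extra molecules of earlier large releases. The $k$-th previous spike contributes to $Y$ with probability at most $\epsilon\min(1,H\ell^k)$, so $\Pr(Y>0)=O(\epsilon\ln H)=o(1)$.

If the current release is large, reaching $n$ requires $X\ge c\lambda$ or $Y>0$. This case has probability at most $\epsilon(\frac12+\delta+o(1))$. If the current release is small, reaching $n$ requires one of three events:

1. The baseline satisfies $X\ge\sqrt H$. By Markov's inequality, this has probability $O(H^{-1/2})=o(\epsilon)$.
2. Two earlier large releases contribute to $Y$. Summing over the index of the older one bounds the probability by $\epsilon^2\sum_kk\min(1,H\ell^k)=O(\epsilon^2\ln^2H)=o(\epsilon)$.
3. One earlier large release retains at least $H-\sqrt H$ extra molecules. This has probability at most $\epsilon\sum_{k\ge1}\Pr\big(\mathrm{Binom}(H,e^{-s_k})\ge H-\sqrt H\big)$. Each term tends to zero because $s_k>0$, and is at most $2\ell^k$ for $H\ge4$. The probability is $o(\epsilon)$ by dominated convergence.

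Altogether,

$$\pi^{+(R)}_{\ge n}\le\epsilon\big(\tfrac12+\delta+o(1)\big). \tag{S5}$$

By Eq. (S2), both $\langle T^{(R)}\rangle/\langle T^{(F)}\rangle$ and $\pi^{+(F)}_{\ge n}/\pi^{+(R)}_{\ge n}$ are at least

$$\frac1{\pi^{+(R)}_{\ge n}\langle\nu^{(F)}\rangle}\ge\frac{1-\delta}{\frac12+\delta}-o(1),$$

where we used Eqs. (S4) and (S5). Finally, for $K=\lfloor\epsilon^{-1/2}\rfloor$,

$$\Pr(\nu^{(F)}\le K)\ge(1-\delta)\big(1-(1-\epsilon)^{K-K_0}\big)\sim(1-\delta)K\epsilon,$$

whereas $\Pr(\nu^{(R)}\le K)\le K\pi^{+(R)}_{\ge n}$. The ratio of these probabilities has the same lower bound. Since $\delta$ is arbitrary, this completes the proof of Result 3.

### II. Extended Model with Vesicle Depletion

We compare the generating functions of the two trains at one value of their argument and then extract a threshold.

#### A. Choice of the Argument

Let $g$ be the generating function of the vesicle content, a polynomial of degree $c\ge1$. For $y\ge0$, define

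$$x_P(y)=y\Big(1+\frac{(1+Vy)^{1/V}-1}\rho\Big),\qquad x_F(y)=(1-e^{-y})\Big(1+\frac{e^y-1}\rho\Big). \tag{S6}$$

Both functions are bijections of $[0,\infty)$ with positive derivative. We denote their inverses by $y_P$ and $y_F$, and note that $y_P(x)\le x$.

Since $x_P(y)-x_F(y)=y^2/2+O(y^3)$, there is an $x_0>0$ such that $y_F(x)>y_P(x)$ for $0<x\le x_0$. We can therefore fix $L<\infty$ with

$$I_F:=\int_0^Ly_F(x_0e^{-cs})\,ds\ >\ I_P:=\int_0^\infty y_P(x_0e^{-cs})\,ds. \tag{S7}$$

For each $\lambda$, define $z>1$ by $\xi(g(z)-1)=x_0\lambda$, and put

$$\phi(s)=g\big(1+(z-1)e^{-s}\big),\qquad x(s)=\frac\xi\lambda\big(\phi(s)-1\big).$$

Given the release history, the mean of $z^N$ is a product with one factor $\phi(s)$ for each vesicle released a time $s$ earlier.

The function $x(s)$ is positive and decreasing, and convexity of $g$ gives $x(s)\le x_0e^{-s}$. As $\lambda\to\infty$, we have $z\to\infty$ and $z^c=O(\lambda)$. Moreover, $x(s)\to x_0e^{-cs}$ uniformly on bounded intervals.

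#### B. Poisson Train: Lower Bound on the Activation Time

Put $y(s)=y_P(x(s))$ and $\psi(s)=1+\lambda y(s)/\xi$. Fix an observation time $t$, and let $D(t')$ be the number of docked vesicles at time $t'\le t$. Consider the process

$$U(t')=\psi(t-t')^{D(t')}\prod_j\phi(t-r_j),$$

where the product runs over the vesicles released at times $r_j\le t'$. With all functions evaluated at $s=t-t'$, its drift divided by $U$ is

$$\xi(V-D)(\psi-1)+\lambda\big[(1-\rho+\rho\phi/\psi)^D-1\big]-D\,\psi'/\psi. \tag{S8}$$

The three terms come from refilling, spikes and the explicit time dependence. The first equals $\lambda(V-D)y$.

For the second, $x\ge y$ implies $\phi/\psi\le x/y$. Eq. (S6) then gives $1-\rho+\rho\phi/\psi\le(1+Vy)^{1/V}$. Since $D\le V$, the second term is at most $\lambda[(1+Vy)^{D/V}-1]\le\lambda Dy$.

Because $\psi'\le0$, the whole expression is at most $\lambda Vy-V\psi'/\psi$, which is deterministic. Dividing $U$ by the exponential of the time integral of this bound gives a nonnegative supermartingale. Using $U(0)=\psi(t)^V$ and $\psi\ge1$, we obtain for all $t$

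$$\langle z^{N(t)}\rangle\le\langle U(t)\rangle\le B:=\psi(0)^V\exp\Big(\lambda V\int_0^\infty y(s)\,ds\Big)=e^{\lambda VI_P+o(\lambda)}.$$

The last step uses $\psi(0)=O(\lambda)$ and dominated convergence.

A spike adds at most $cV$ molecules, so activation requires a spike that finds at least $n-cV$ of them. Spikes arrive at rate $\lambda$ independently of the past. Hence

$$\Pr(T^{(P)}\le t)\le\lambda\int_0^t\Pr\big(N(t')\ge n-cV\big)\,dt'\le\lambda Bz^{cV-n}\,t.$$

Integrating the resulting lower bound on $\Pr(T^{(P)}>t)$ gives, uniformly in $n$,

$$\langle T^{(P)}\rangle\ge\frac{z^{n-cV}}{2\lambda B}=z^ne^{-\lambda VI_P-o(\lambda)}. \tag{S9}$$

#### C. Fixed-Interval Train: Upper Bound on the Activation Time

Consider a window of $K=\lfloor L\lambda\rfloor$ intervals that begins with no molecules and all sites empty. Let $N'$ be the count just after its last spike.

The sites are independent, and an empty site refills during one interval with probability $a=1-e^{-\xi/\lambda}$. In the basis (empty, docked), an interval that ends with a spike of age $s$ contributes the transfer matrix

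$$\begin{pmatrix}1-a+a\rho\phi(s)&a(1-\rho)\\ \rho\phi(s)&1-\rho\end{pmatrix}.$$

Conjugation with $\mathrm{diag}(1,a)$ turns this into

$$Q(s)=\begin{pmatrix}1-a+a\rho\phi(s)&1-\rho\\ a\rho\phi(s)&1-\rho\end{pmatrix}.$$

The generating function is therefore

$$\langle z^{N'}\rangle=\Big[(1,0)\,Q\big(\tfrac{K-1}\lambda\big)\cdots Q\big(\tfrac1\lambda\big)\,Q(0)\,(1,a)^{\mathsf T}\Big]^V. \tag{S10}$$

As $\lambda\to\infty$, uniformly for $s\in[0,L]$,

$$Q(s)\to\begin{pmatrix}1+\rho\hat x&1-\rho\\ \rho\hat x&1-\rho\end{pmatrix},\qquad\hat x=x_0e^{-cs}.$$

Write $\hat y(s)=y_F(\hat x)$. By Eq. (S6), the limit matrix has the eigenvector $\mathbf v(s)=(1,1-e^{-\hat y(s)})^{\mathsf T}$ with eigenvalue $e^{\hat y(s)}$. This vector is continuous on $[0,L]$, and its entries are bounded away from zero. Consequently,

$$Q(s)\,\mathbf v(s')\ge e^{\hat y(s)-o(1)}\,\mathbf v(s)$$

entrywise, uniformly for $s,s'\in[0,L]$ with $|s-s'|\le1/\lambda$.

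All matrices are nonnegative, and $(1,a)^{\mathsf T}\ge a\,\mathbf v(0)$ with $a\sim\xi/\lambda$. Iterating the last inequality in Eq. (S10) and recognizing a Riemann sum gives

$$\langle z^{N'}\rangle\ge e^{\lambda VI_F-o(\lambda)}.$$

The variable $N'$ takes at most $cVK+1=O(\lambda)$ values. Hence there is an $n$ with

$$z^n\Pr(N'=n)\ge e^{\lambda VI_F-o(\lambda)}.$$

For large $\lambda$ the right-hand side exceeds one, so $n\ge1$. We take this $n$ as the threshold.

Starting a window with additional molecules or docked vesicles can only increase its final count. To see this, use the same refill clocks and release decisions in both copies. Every release in the initially empty copy then also occurs in the other.

Each successive window of the actual process thus activates with conditional probability at least $\Pr(N'\ge n)$, and it lasts at most $L$. Therefore

$$\langle T^{(F)}\rangle\le\frac L{\Pr(N'\ge n)}\le z^ne^{-\lambda VI_F+o(\lambda)}. \tag{S11}$$

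Dividing Eq. (S9) by Eq. (S11) proves Result 4 for any $0<\eta<V(I_F-I_P)$.
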